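# The classical acceptance curve of the Gaussian random walk Metropolis forces local spherical symmetry and unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The advice to tune a random walk Metropolis algorithm to an acceptance rate of 0.234 rests on one limit: in high dimension the stationary acceptance rate, as a function of a normalised proposal scale $\mu$, tends to $2\Phi(-\mu)$. Many sufficient conditions for this limit are known. We prove a converse, for Gaussian proposals and arbitrary target densities. If the limit holds on some interval of scalings then, near a typical point and at the scale of the jumps, the target is asymptotically spherically symmetric and unimodal about a centre at a deterministic distance. This local property is also sufficient, provided that large jumps are rarely accepted. A second equivalent condition is that the contours of the target are approximately level sets of functions with constant gradient length and constant Laplacian. The proof goes through a sharp inequality. A limiting acceptance curve that tends to one at small scalings, and whose logarithm behaves like $-\kappa^2\mu^2/2$ at large scalings, lies below $2\Phi(-\kappa\mu)$, and it cannot touch that curve without coinciding with it. The results concern the acceptance curve and the expected square jump distance; no diffusion limit is claimed.

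## 1. Introduction

Let $\pi=\pi_d$ be a Lebesgue probability density on $\mathbb R^d$. From its current position $X$, the **random walk Metropolis** (RWM) [14] with Gaussian jumps proposes $X^*\sim\mathcal N(X,\lambda^2I_d)$ and moves there with probability

$$\alpha(X,X^*)=\min\Big(1,\frac{\pi(X^*)}{\pi(X)}\Big).\tag{1}$$

Any other non-singular proposal covariance reduces to this case by a linear change of coordinates.

For many sequences of targets, the stationary acceptance rate $\overline\alpha_d$ satisfies

$$\overline\alpha_d(\mu)\to2\Phi(-\mu)\qquad(d\to\infty).\tag{2}$$

Here $\mu$ is a suitable multiple of $\lambda$, and $\Phi$ is the standard Gaussian distribution function, with density $\phi$. We call the limit in (2) the **classical curve**. The efficiency measure $2\mu^2\Phi(-\mu)$ peaks at $\mu\approx1.19$, where the acceptance rate is approximately 0.234.

The same curve has been derived under assumptions that appear to have little in common. We ask which sequences of targets produce it, and answer without assuming any smoothness, symmetry, convexity, independence or moments.

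### 1.1. Existing results on the classical curve

Roberts *et al.* [18] obtain (2), together with a diffusion limit, for smooth targets with independent and identically distributed components. Later work covers Gibbs fields [4], components with unequal scales [2], changes of measure from a Gaussian [13] and weaker differentiability [6]. Dobson *et al.* [5] derive such limits for a broad family of algorithms on product targets. Sherlock [20] and Yang *et al.* [23] replace product structure by conditions on the derivatives of $\log\pi$. The simulations of Li *et al.* [11] suggest that the 0.234 rule is useful still more widely. Different curves arise when a few components have very small scales [3], when the density has jumps [16] and when it is rough [22].

Our starting point is the work of Sherlock and Roberts [21]. They consider spherically symmetric unimodal targets whose rescaled radius converges in distribution to a positive random variable $R$, and show that

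$$\overline\alpha_d(\mu)\to2\,\mathbb E\big[\Phi(-\mu/R)\big].\tag{3}$$

Within this class, the optimal acceptance rate is 0.234 exactly when $R$ is constant, that is, when the mass lies in a thin shell. The radial profile is otherwise unrestricted. In particular, (2) does not require the log acceptance ratio to be asymptotically Gaussian: it holds for the uniform distribution on a ball.

Necessary conditions are thus known inside special families [2, 21]. We know of no earlier theorem that deduces the shape of an arbitrary target from (2). There is reason to doubt that this is possible, since the acceptance rate is only an average over pairs of points. In fixed dimension, non-congruent convex sets can have the same distribution of distances [12], and hence the same acceptance curve. In high dimension, the uniform distribution on a cube shares its limiting curve with a spherically symmetric target (Section 4).

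### 1.2. Efficiency and expected acceptance rate

Throughout, the chain is stationary, so $X\sim\pi_d$. Fix positive constants $k_d$ and, as in [21], define the transformed scale parameter $\mu$ by

$$\lambda=\frac{2\mu k_d}{d}.\tag{4}$$

For a spherically symmetric target, $k_d$ would be the typical radius. The expected acceptance rate (EAR) is $\overline\alpha_d(\mu):=\mathbb E[\alpha(X,X^*)]$. The expected square jump distance (ESJD) is $S_d^2(\mu):=\mathbb E[|X^*-X|^2\alpha(X,X^*)]$. Since $|X^*-X|^2/(d\lambda^2)$ has mean 1 and variance $2/d$,

$$\Big|\frac{d}{4k_d^2}S_d^2(\mu)-\mu^2\overline\alpha_d(\mu)\Big|\le\mu^2\sqrt{2/d}\tag{5}$$

for every target. The limiting EAR and the limiting ESJD therefore determine each other, and we work with the former.

### 1.3. Outline of this paper

Section 2 gives an exact formula for the EAR on an arbitrary target, and two inequalities whose constants do not depend on the dimension.

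Section 3 contains the limit results. Theorem 1 shows that (3) needs spherical symmetry and unimodality only locally, provided that large jumps are rarely accepted. Theorem 2 shows that the classical curve is the largest limiting curve with its rate of decay, among curves that tend to one at small scalings. Our main result is Theorem 3: subject to the proviso on large jumps, the local form of the hypotheses of Sherlock and Roberts, including the thin shell, is necessary and sufficient for (2).

Section 4 gives examples and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Exact results for finite dimension

We use the standard representation of a Metropolis step through level sets; see, for example, [19]. Let $\Omega:=\mathbb R^d\times(0,\infty)$. Integrals, norms and inner products refer to Lebesgue measure on $\Omega$, and $|E|$ is the measure of a set $E\subset\Omega$. Translations and derivatives act on the first argument only, so that $\omega+y:=(x+y,u)$ for $\omega=(x,u)$. Put

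$$A=A_d:=\{(x,u):u<\pi(x)\},\qquad\chi:=\mathbf 1_A.$$

If $U$ is uniform on $(0,1)$, then $\omega=(X,U\pi(X))$ is uniform on $A$. Accepting the jump $y$ exactly when $\omega+y\in A$ implements (1).

Write $Y_s$ for a vector with law $\gamma_s:=\mathcal N(0,sI_d)$, and set $P_sf(\omega):=\mathbb E[f(\omega+Y_s)]$. On $L^2(\Omega)$ we have $P_s=e^{-sL}$, where $L=-\Delta/2$. By the spectral theorem, the EAR at proposal variance $s$ is

$$a_d(s):=\langle\chi,P_s\chi\rangle=\int_{[0,\infty)}e^{-s\xi}\,\nu_d(d\xi)\tag{6}$$

for a probability measure $\nu_d$. By Helly's theorem, every subsequence of $\{a_d\}$ has a further subsequence converging on $(0,\infty)$ to the Laplace transform of a sub-probability measure. Such limits are analytic.

In this parametrisation the classical curve is $a_*(s):=2\Phi(-\sqrt s/2)$. If $\zeta,\zeta'$ are jointly Gaussian, possibly degenerate, with $\mathbb Ee^\zeta=\mathbb Ee^{\zeta'}=1$ and $\operatorname{Var}(\zeta-\zeta')=s$, then

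$$\mathbb E\big[e^\zeta\wedge e^{\zeta'}\big]=1-\tfrac12\mathbb E\big|e^\zeta-e^{\zeta'}\big|=a_*(s).\tag{7}$$

Indeed, $\zeta'-\zeta$ has law $\mathcal N(-s/2,s)$ after tilting by $e^\zeta$.

The next two lemmas are proved in Appendix A.1. The first says that if small jumps are usually accepted, then Gaussian smoothing cannot spread much of the mass of $\chi$ very thinly.

**Lemma 1.** *For any target, any $r\ge0$, $0<\theta\le1/2$ and $0<\eta<1$,*

$$\int_{\{P_r\chi\le\eta\}}P_r\chi\le\frac{1-a_d(4\theta r)}{1-\eta^\theta}.\tag{8}$$

Call a probability density $f$ on $\Omega$ *regular* if it is bounded, each $f(\cdot,u)$ is either identically zero or smooth and positive, and its Fisher information $I(f):=\int|\nabla f|^2/f$ is finite. The second lemma says that a density which loses little Fisher information under smoothing is locally close to log-linear.

**Lemma 2.** *Let $f$ be regular and $\sigma>0$. Put $g:=\nabla\log P_\sigma f$, with $g:=0$ where $P_\sigma f=0$. Then $P_\sigma f$ is regular, $I(P_\sigma f)\le I(f)$, and*

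$$\mathbb E\int\Big|f(\omega+Y_\sigma)-P_\sigma f(\omega)\,e^{g(\omega)\cdot Y_\sigma-\sigma|g(\omega)|^2/2}\Big|\,d\omega\le\sqrt{\sigma\big(I(f)-I(P_\sigma f)\big)}.\tag{9}$$

## 3. Limit results for arbitrary targets

From now on $\{\pi_d\}$ is any sequence of Lebesgue densities, and the proposals are Gaussian with scale (4). We write $\xrightarrow{D}$ and $\xrightarrow{p}$ for convergence in distribution and in probability as $d\to\infty$.

### 3.1. Locally spherical targets

**Definition.** Let $R$ be a random variable with values in $(0,\infty)$. The targets are **locally spherical with radius $R$** if there are centres $c_d(x)\ne x$ and non-increasing profiles $f_{d,x}:[0,\infty)\to[0,\infty]$, jointly measurable and normalised by $f_{d,x}(|x-c_d(x)|)=1$, such that $|X-c_d(X)|/k_d\xrightarrow{D}R$ and

$$\frac{\pi_d(X^*)}{\pi_d(X)}-f_{d,X}\big(|X^*-c_d(X)|\big)\xrightarrow{p}0\qquad\text{for every }\mu>0.\tag{10}$$

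The centre and profile may depend on the current point, but not on $\mu$. Monotonicity of the profile is the local form of unimodality. In [21] the centre is fixed and (10) holds with no error.

A target that is essentially constant at the scale of the jumps satisfies (10) trivially. We exclude this by the condition

$$\lim_{\mu\to\infty}\limsup_{d\to\infty}\overline\alpha_d(\mu)=0.\tag{11}$$

The following is proved in Appendix A.2.

**Theorem 1.** *If the targets are locally spherical with radius $R$ and satisfy (11), then (3) holds for every $\mu>0$.*

Theorem 4 of [21] shows that, at any finite maximiser of $\mu^2\mathbb E[\Phi(-\mu/R)]$, the limit in (3) is at most the classical optimal rate of approximately 0.234. Equality holds exactly when $R$ is constant. That conclusion therefore extends to the targets of Theorem 1.

### 3.2. A sharp bound on the limiting EAR

The next result assumes nothing about the shape of the targets. It is proved in Appendix A.3.

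**Theorem 2.** *Suppose that $\overline\alpha_d(\mu)\to\overline\alpha_\infty(\mu)$ for every $\mu>0$, and that $\overline\alpha_\infty(\mu)\to1$ as $\mu\downarrow0$. Then*

$$\kappa:=\lim_{\mu\to\infty}\mu^{-1}\sqrt{-2\log\overline\alpha_\infty(\mu)}$$

*exists in $[0,\infty)$, and*

$$\overline\alpha_\infty(\mu)\le2\Phi(-\kappa\mu)\qquad\text{for all }\mu>0.\tag{12}$$

*If equality holds for one $\mu>0$, then it holds for all $\mu>0$.*

The spectral formula (6) alone gives only the bound $e^{-\kappa^2\mu^2/2}$. To reach (12) we smooth $\chi$ for a long time. Fisher information decreases under smoothing, so over some long window it hardly changes, and Lemma 2 makes the smoothed density locally log-linear. The rate of decay $\kappa$ bounds its slope from below. Since smoothing can only raise the acceptance rate, (12) follows.

The idea of comparing long-time entropy production with the bottom of the spectrum comes from the study of Brownian motion on covering manifolds, by Kaimanovich [9] and Ledrappier [10]. The nearest geometric analogue known to us is Han's sharp and rigid isoperimetric inequality in terms of volume entropy [8]. These results concern a fixed space, and we do not use them.

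When $\kappa>0$, the function $\mu^2\overline\alpha_\infty(\mu)$ is continuous and vanishes at 0 and $\infty$, so it attains its maximum. By (5), Theorem 2 then gives a sharp bound on the limiting ESJD.

**Corollary 1.** *Under the hypotheses of Theorem 2, with $\kappa>0$,*

$$\max_\mu\mu^2\overline\alpha_\infty(\mu)\le\kappa^{-2}\max_\mu2\mu^2\Phi(-\mu)\approx0.331\,\kappa^{-2},$$

*with equality if and only if $\overline\alpha_\infty(\mu)=2\Phi(-\kappa\mu)$ for all $\mu>0$.*

### 3.3. Characterisation of the classical curve

Equality in (12) means that smoothing has not raised the acceptance rate at all. The original target must then rank proposed points in the same order as the smoothed one, which ranks them by a linear function. This leads to our main result, proved in Appendix A.4.

**Theorem 3.** *Let $\{\pi_d\}$ be any sequence of Lebesgue densities, explored by the stationary RWM with Gaussian proposals of scale (4). Put $\ell_d:=k_d/d$. The following are equivalent.*

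(i) *$\overline\alpha_d(\mu)\to2\Phi(-\mu)$ for all $\mu$ in some non-empty open subinterval of $(0,\infty)$.*

(ii) *The targets are locally spherical with radius $R=1$, and (11) holds.*

(iii) *There are measurable functions $z_d:\Omega\to[-\infty,\infty)$, with each $z_d(\cdot,u)$ either twice continuously differentiable or identically $-\infty$, such that*

$$\big|A_d\,\triangle\,\{z_d>0\}\big|\to0,\qquad\lim_{M\to\infty}\limsup_{d\to\infty}\big|\{z_d>M\}\big|=0,\tag{13}$$

*and, for every $M>0$,*

$$\int_{\{|z_d|<M\}}\Big(\big|\ell_d^2|\nabla z_d|^2-1\big|+\big|\ell_d^2\Delta z_d+1\big|\Big)\to0.\tag{14}$$

*When these conditions hold, (2) holds for every $\mu>0$, and in (iii) one may take $z_d=\frac12+\Phi^{-1}(P_{\ell_d^2}\chi)$.*

One may think of $\ell_dz_d$ as the depth below a contour. Condition (14) then says that the contours have total curvature approximately $d/k_d$, where total curvature is the sum of the principal curvatures. This is the value for a sphere of radius $k_d$. The transform $\Phi^{-1}(P_s\chi)$ is familiar from work on Gaussian isoperimetry [1, 15].

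Theorem 3 also describes the paths of the algorithm. The following is proved in Appendix A.5.

**Corollary 2.** *Suppose that (i) holds, and fix $\mu>0$ and $n\in\mathbb N$. Start two RWM chains at $X\sim\pi_d$, using the same proposed jumps and the same uniform variables. Let the first target $\pi_d$, and let the second target the spherically symmetric unimodal function $f_{d,X}(|\cdot-c_d(X)|)$ given by (ii). With probability tending to one, the chains agree for their first $n$ iterations.*

## 4. Examples

*The ball.* For the uniform distribution on the ball of radius $k_d=d$, take $z_d=(d^2-|x|^2)/(2d)$ at levels below the height of the density, and $z_d=-\infty$ at the other levels. Then $\Delta z_d=-1$ and $|\nabla z_d|^2=1-2z_d/d$, so (iii) holds.

*Smooth targets.* If $\pi_d$ is positive and twice continuously differentiable, take $z_d=\log(\pi_d(x)/u)$. Then (13) holds automatically, and (14) becomes

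$$\ell_d^2|\nabla\log\pi_d(X)|^2\to1\quad\text{and}\quad-\ell_d^2\Delta\log\pi_d(X)\to1\qquad\text{in }L^1.$$

These two laws of large numbers therefore suffice for (2), with no condition on third derivatives or on individual eigenvalues of the Hessian. For a centred Gaussian target with precision matrix $\Lambda$, they hold with $\ell_d^{-2}=\operatorname{tr}\Lambda$ whenever the largest eigenvalue is $o(\operatorname{tr}\Lambda)$. This is the eccentricity condition of [21]. The inward normal at $x$ is then parallel to $-\Lambda x$, which explains why the centre in (10) is allowed to move with $x$.

*The cube.* Theorem 1 has no converse for general $R$. For the uniform distribution on $[0,1]^d$, with $k_d=1/(4\phi(0))$ and $G$ standard Gaussian,

$$\overline\alpha_d(\mu)=\big(\mathbb E[(1-\lambda|G|)^+]\big)^d\to e^{-\mu}.$$

If $R$ has density $re^{-r^2/2}$ and is independent of $G$, then $RG$ has characteristic function $1/(1+t^2)$. Hence $2\mathbb E[\Phi(-\mu/R)]=e^{-\mu}$. So the cube has the same limiting curve as the spherically symmetric unimodal target proportional to $|x|^{2-d}e^{-|x|^2/2}$, taken with $k_d=1$.

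However, the cube is not locally spherical. The distances from $X$ to the nearby faces, in units of $\lambda$, converge to a Poisson process. The set of acceptable jumps thus has probability bounded away from zero in probability, and it lies inside two half-spaces with orthogonal normals and offsets of order $\lambda$. It cannot be approximately a half-space, as (17) below would require.

## 5. Discussion

Spherically symmetric unimodal targets were studied in [21] because they allow exact calculation. Theorem 3 shows that, for Gaussian proposals, they are locally the only way in which the classical curve can arise. This gives one description of the product, Gibbs and elliptical targets for which (2) is known. It also covers targets such as the ball, whose log acceptance ratio is far from Gaussian.

The hypothesis of the converse concerns a quantity that is routinely monitored during tuning. Agreement with the classical curve in the limit, on any interval of scalings, gives agreement at every fixed scaling and determines the local shape of the contours.

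The results have several limits. The hypothesis is about the curve: we do not claim that an optimal acceptance rate of 0.234, taken alone, implies local spherical symmetry. The proof gives no useful rate of convergence. Corollary 2 concerns a fixed number of iterations, and the limiting EAR cannot detect rare barriers that may control mixing. As in [21], optimal scaling refers to the limiting ESJD. Finally, we have not settled whether 0.234 bounds the asymptotically optimal acceptance rate for all targets with convex contours.

# Appendix

From Appendix A.2 onwards we rescale space so that $k_d=d$. This does not affect the EAR, and the induced map on $\Omega$ preserves Lebesgue measure. The proposal variance is then $s=4\mu^2$, and $\ell_d=1$. We usually omit the subscript $d$. "Tight" means bounded in probability as $d\to\infty$.

## A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The case $r=0$ is trivial. Let $Y,Y'$ be jointly Gaussian, each with law $\gamma_r$, with cross-covariance $\varrho rI_d$, where $\varrho=1-2\theta$. Then $Y-Y'\sim\gamma_{4\theta r}$. Nelson's hypercontractive inequality [17] gives, for any Borel set $E$,

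$$\mathbb P(Y\in E,\,Y'\in E)\le\gamma_r(E)^{2/(1+\varrho)}\le\gamma_r(E)^{1+\theta}.$$

Apply this to $E=\{y:\omega+y\in A\}$ and integrate over $\omega$. With $p=P_r\chi$ we obtain $a_d(4\theta r)\le\int p^{1+\theta}$. Since $\int p=1$, it follows that $\int p(1-p^\theta)\le1-a_d(4\theta r)$. As $0\le p\le1$, this implies (8). □

**Proof of Lemma 2.** For $P_\sigma f(\omega)>0$, define the probability measure

$$Q_\omega(dy):=\frac{f(\omega+y)}{P_\sigma f(\omega)}\,\gamma_\sigma(dy).$$

Gross's inequality [7] states that $\int F\log F\,d\gamma_\sigma\le\frac\sigma2\int|\nabla F|^2/F\,d\gamma_\sigma$ for smooth positive $F$ with $\int F\,d\gamma_\sigma=1$. Applying it to $dQ_\omega/d\gamma_\sigma$ and integrating gives

$$\int P_\sigma f(\omega)\,\mathrm{KL}(Q_\omega\,\|\,\gamma_\sigma)\,d\omega\le\frac\sigma2I(f),$$

where KL denotes relative entropy.

Differentiating the Gaussian kernel shows that $Q_\omega$ has mean $\sigma g(\omega)$. Hence

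$$\mathrm{KL}\big(Q_\omega\,\|\,\mathcal N(\sigma g,\sigma I_d)\big)=\mathrm{KL}(Q_\omega\,\|\,\gamma_\sigma)-\frac\sigma2|g|^2.$$

The left side is non-negative, and its integral against $P_\sigma f$ is at most $\frac\sigma2(I(f)-I(P_\sigma f))$. Thus $I(P_\sigma f)\le I(f)$, and $P_\sigma f$ is regular. Pinsker's inequality bounds the $L^1$ distance between two laws by $\sqrt{2\,\mathrm{KL}}$. Together with Jensen's inequality it gives (9). □

## A.2. Proof of Theorem 1

We first show that reversibility determines the distribution of the depth below a contour.

**Lemma 3.** *Fix $s>0$, let $\omega$ be uniform on $A$, and put $\omega':=\omega+Y_s$. Suppose that measurable functions $z_d,w_d$ on $\Omega$ satisfy, along a subsequence,*

$$\big(z_d(\omega),w_d(\omega),z_d(\omega'),w_d(\omega'),\chi(\omega')\big)\xrightarrow{D}\big(Z,W,Z+\zeta,W,\mathbf 1\{Z+\zeta>0\}\big).$$

*Here $Z\in[0,\infty)$, $W\in(0,\infty)$, and $\zeta\sim\mathcal N(-Ws/2,s)$ given $(Z,W)$. Then $a_d(s)\to\mathbb E[a_*(W^2s)]$ along that subsequence.*

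**Proof.** The law of $(\omega,\omega')$, restricted to $\{\omega'\in A\}$, is symmetric. Let $\mathcal L$ be the law of $(Z,W)$, and let $\phi_s$ be the $\mathcal N(0,s)$ density. In the limit, the measure

$$\mathcal L(dz,dw)\,\phi_s(z'-z+ws/2)\,dz'\qquad(z,z'\ge0)$$

is invariant under exchanging $z$ and $z'$. Now

$$\phi_s(z'-z+ws/2)=\Big[w^{-1}\phi_s(z'-z)e^{-w^2s/8}e^{w(z+z')/2}\Big]\,we^{-wz'},$$

and the bracket is positive and symmetric. So $\mathcal L(dz,dw)\,we^{-wz'}dz'$ is also symmetric. This means that, given $W$, the variable $Z$ is exponential with rate $W$. By (7),

$$a_d(s)\to\mathbb P(Z+\zeta>0)=\mathbb E[1\wedge e^{W\zeta}]=\mathbb E[a_*(W^2s)].\qquad\square$$

Next we rewrite (10) in terms of half-spaces. Given the centres, put

$$\rho:=|X-c(X)|,\qquad v:=\frac{c(X)-X}{\rho},\qquad W_d:=\frac d\rho,\qquad\zeta_s:=v\cdot Y_s-\frac{W_ds}2.$$

When $W_d$ is tight,

$$\frac{\rho^2-|X+Y_s-c(X)|^2}{2\rho}=v\cdot Y_s-\frac{W_d|Y_s|^2}{2d}=\zeta_s+o_p(1).\tag{15}$$

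A non-increasing function of $|X+Y_s-c(X)|$ is a non-decreasing function $h_X$ of the left side of (15). The normalisation becomes $h_X(0)=1$.

Given $X$, the variable $\zeta_s$ has density at most $s^{-1/2}$. Hence, for $C\ge1$ and $\eta>0$,

$$\mathbb E\big[C\wedge h_X(\zeta_s+\eta)-C\wedge h_X(\zeta_s-\eta)\big]\le2C\eta s^{-1/2}.$$

So the $o_p(1)$ term in (15) can be ignored. Also, $\pi(X+Y_s)/\pi(X)$ has mean at most one and is therefore tight. It follows that (10) is equivalent to

$$\mathbb E\Big|C\wedge\frac{\pi(X+Y_s)}{\pi(X)}-C\wedge h_X(\zeta_s)\Big|\to0\qquad\text{for all }s>0,\ C\ge1.\tag{16}$$

Now assume the hypotheses of Theorem 1, so that $W_d\xrightarrow{D}1/R$. Let $\omega=(X,U\pi(X))$ and

$$Z_d:=-\inf\{t:h_X(t)>U\}\in[0,\infty].$$

Almost surely, $U<h_X(\zeta_s)$ if and only if $Z_d+\zeta_s>0$. Thus (16), with $C=1$, gives

$$\mathbb E\big|\chi(\omega+Y_s)-\mathbf 1\{Z_d+\zeta_s>0\}\big|\to0\qquad\text{for all }s>0.\tag{17}$$

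In particular, $\mathbb P(Z_d>W_ds/2)\le2a_d(s)+o(1)$. By (11), $Z_d$ is tight.

Put $q_r:=\sqrt r\,\Phi^{-1}(P_r\chi)$. Apply (17) at variance $r$ and average over the jump. Then apply it at variance $s+r$, writing the jump as $Y_s+Y'_r$, and average over $Y'_r$. By tightness we may invert $\Phi$, obtaining

$$q_r(\omega)=Z_d-rW_d/2+o_p(1),\qquad q_r(\omega+Y_s)=Z_d+\zeta_s-rW_d/2+o_p(1).$$

Define $z_d:=(3q_1-q_3)/2$ and $w_d:=q_1-q_3$, with arbitrary values where $q_1=-\infty$. These functions satisfy the hypothesis of Lemma 3 along every subsequence on which $(Z_d,W_d)$ converges in distribution. Therefore $a_d(s)\to\mathbb E[a_*(s/R^2)]$, which is (3). □

## A.3. Proof of Theorem 2

Write $a:=\lim a_d$. Since $a(0+)=1$, the function $a$ is the Laplace transform of a probability measure $\nu$ on $[0,\infty)$. Hence $\kappa$ exists and $\kappa^2=8\min\operatorname{supp}\nu$.

If $\kappa=0$ then (12) is trivial, and equality at one point forces $\nu=\delta_0$. Otherwise we replace $k_d$ by $k_d/\kappa$ and rescale. We may thus assume that

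$$a(0+)=1,\qquad a(s)\le e^{-s/8}\quad\text{for all }s>0.\tag{18}$$

We must show that $a\le a_*$, and that equality at one point implies $a=a_*$.

By Lemma 1, letting first $\eta\downarrow0$ and then $\theta\downarrow0$,

$$\lim_{\eta\downarrow0}\limsup_{d\to\infty}\sup_{r\le T_0}\int_{\{P_r\chi\le\eta\}}P_r\chi=0\qquad\text{for every }T_0<\infty.\tag{19}$$

Let $\Pi_b$ be the spectral projection of $L$ onto $[0,b]$.

**Lemma 4.** *Under (18), $\sup_{r\le T_0}\|\Pi_b\sqrt{P_r\chi}\|_2\to0$ for all $b<1/8$ and $T_0<\infty$.*

**Proof.** Put $p:=P_r\chi$ and $h:=\sqrt p\,\mathbf 1\{p>\eta\}$, so that $0\le h\le\eta^{-1/2}p$. Since $P_s$ preserves positivity and is a contraction,

$$\|\Pi_bh\|_2\le e^{sb}\|P_sh\|_2\le\eta^{-1/2}e^{sb}\|P_s\chi\|_2=\eta^{-1/2}e^{sb}a_d(2s)^{1/2}.$$

The right side does not depend on $r$. By (18), it tends to zero as $d\to\infty$ and then $s\to\infty$. Finally, (19) makes $\|\sqrt p-h\|_2$ uniformly small as $\eta\downarrow0$. □

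**Lemma 5.** *Under (18) there are times $T=T_d\to\infty$ and vector fields $g=g_d$ with the following properties. Write $m:=P_T\chi$. For all fixed $\tau\ge0$, $\eta>0$ and $b<1/8$,*

$$\mathbb E\int\Big|P_{T-\tau}\chi(\omega+Y_\tau)-m(\omega)e^{g(\omega)\cdot Y_\tau-\tau|g(\omega)|^2/2}\Big|\,d\omega\to0,\tag{20}$$

$$\Big\|P_\tau\sqrt{P_{T-\tau}\chi}-e^{-\tau|g|^2/8}\sqrt m\Big\|_2\to0,\qquad\Big\|\Pi_b\sqrt{P_{T-\tau}\chi}\Big\|_2\to0,\tag{21}$$

$$\int_{\{|g|^2\le1-\eta\}}m\to0.\tag{22}$$

**Proof.** Fix an integer $\sigma>8$ and put $\delta:=e^{-\sigma/4}$. Choose $\varepsilon>0$ such that $2\sqrt{2-2a(\varepsilon)}<\delta$. Let

$$\psi:=\frac{P_\varepsilon\chi}{\|P_\varepsilon\chi\|_2},\qquad f:=\psi^2.$$

We have $\|P_\varepsilon\chi\|_2^2=a_d(2\varepsilon)\le1$, so $\langle\psi,\chi\rangle\ge a_d(\varepsilon)$. For all large $d$, therefore,

$$\|f-\chi\|_1\le2\|\psi-\chi\|_2\le\delta,\qquad I(f)=\frac{8\int\xi e^{-2\varepsilon\xi}\,\nu_d(d\xi)}{a_d(2\varepsilon)}\le K:=\frac2{\varepsilon\,a(2\varepsilon)}.$$

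In particular $f$ is regular.

Let $J:=\lceil\sigma K/\delta^2\rceil$, which does not depend on $d$. Since $I(P_rf)$ is non-increasing in $r$, some $T\in\{\sigma,2\sigma,\dots,J\sigma\}$ satisfies

$$\sigma\big(I(P_{T-\sigma}f)-I(P_Tf)\big)\le\delta^2.$$

Apply Lemma 2 to $P_{T-\sigma}f$, with $g:=\nabla\log P_Tf$. Replacing $f$ by $\chi$ in the two terms of (9), while keeping $g$, costs at most $2\delta$. So the left side of (20) is at most $3\delta$ when $\tau=\sigma$. The same bound holds for every $\tau\le\sigma$: write $Y_\sigma=Y_\tau+Y'_{\sigma-\tau}$ and average over the second summand.

Next use $|\sqrt u-\sqrt{u'}|^2\le|u-u'|$ and average over $Y_\tau$. This gives

$$\Big\|P_\tau\sqrt{P_{T-\tau}\chi}-e^{-\tau|g|^2/8}\sqrt m\Big\|_2\le\sqrt{3\delta}=\sqrt3\,e^{-\sigma/8}\qquad(\tau\le\sigma).$$

By Lemma 4, for all large $d$ and all $r\le J\sigma$,

$$\big\|\Pi_{1/8-1/\sigma}\sqrt{P_r\chi}\big\|_2\le1/\sigma,\qquad\big\|P_\sigma\sqrt{P_r\chi}\big\|_2\le2e^{-\sigma/8}.$$

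Taking $\tau=\sigma$, we deduce that $\int me^{-\sigma|g|^2/4}\le16e^{-\sigma/4}$. By Markov's inequality, the integral in (22) is at most $16e^{-\sigma\eta/4}$.

For each fixed $\sigma$, all these bounds hold once $d$ is large enough. The lemma follows on letting $\sigma=\sigma_d\to\infty$ sufficiently slowly. □

*The inequality.* Let $Y,Y'$ be independent with law $\gamma_\tau$. By concavity of the minimum, followed by (20) and (7),

$$\begin{aligned}a_d(2\tau)&=\mathbb E\int\chi(\omega+Y)\wedge\chi(\omega+Y')\,d\omega\\&\le\mathbb E\int P_{T-\tau}\chi(\omega+Y)\wedge P_{T-\tau}\chi(\omega+Y')\,d\omega\\&=\int m\,a_*(2\tau|g|^2)+o(1).\end{aligned}\tag{23}$$

As $a_*$ is continuous and decreasing, (22) gives $a(2\tau)\le a_*(2\tau)$. This proves (12).

*The case of equality.* Suppose that $a(2\tau_0)=a_*(2\tau_0)$ for some $\tau_0>0$. Since $a_*$ is strictly decreasing, (22) and (23) imply that $|g|\to1$ in probability under $m$.

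Fix $\tau>0$ and let $\varphi:=\sqrt{P_{T-\tau}\chi}$, a unit vector in $L^2$. The first part of (21) gives

$$\|P_\tau\varphi-e^{-\tau/8}\sqrt m\|_2\to0,$$

and so $\|P_\tau\varphi\|_2\to e^{-\tau/8}$. By the second part of (21), the spectral measure of $\varphi$ has vanishing mass below any $b<1/8$. It must therefore converge to the point mass at $1/8$. Consequently $\|P_\tau\varphi-e^{-\tau/8}\varphi\|_2\to0$. It follows that $\|\varphi-\sqrt m\|_2\to0$, and hence $\|P_{T-\tau}\chi-m\|_1\to0$.

Let $n:=g/|g|$, taking any unit vector where $g=0$. The $L^1$ distance between $\mathcal N(\tau g,\tau I_d)$ and $\mathcal N(\tau n,\tau I_d)$ is at most $2\wedge\sqrt\tau|g-n|$. So (20) becomes

$$\mathbb E\int\big|m(\omega+Y_\tau)-m(\omega)e^{n(\omega)\cdot Y_\tau-\tau/2}\big|\,d\omega\to0\qquad(\tau\ge0).\tag{24}$$

We now return to the unsmoothed set $A$. Let $B\sim\gamma_T$ be independent of the jumps, and define the random unit vector

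$$N(\omega):=n(\omega-B).$$

Consider any jumps $Y,Y'$ whose coordinate pairs are independent copies of a fixed centred bivariate Gaussian. Let its variances be $\tau,\tau'\ge0$, and let the variance of its difference be $s>0$. Put

$$\zeta:=N(\omega)\cdot Y-\tau/2,\qquad\zeta':=N(\omega)\cdot Y'-\tau'/2.$$

Given $(\omega,B)$, the pair $(\zeta,\zeta')$ has a fixed Gaussian law, of the kind in (7). Substitute $\omega+B$ for $\omega$, average over $B$, and use (24). For every bounded Borel function $F$ this gives

$$\mathbb E\int\chi(\omega+Y)F(\zeta,\zeta')\,d\omega\to\mathbb E\big[e^\zeta F(\zeta,\zeta')\big].\tag{25}$$

The same holds with $Y'$ and $e^{\zeta'}$ in place of $Y$ and $e^\zeta$.

Let $D:=\chi(\omega+Y)-\chi(\omega+Y')$, and call the event $\{D(\zeta-\zeta')<0\}$ an *inversion*. Its indicator is almost surely $\frac12\big(|D|-D\operatorname{sgn}(\zeta-\zeta')\big)$. We have $\frac12\mathbb E\int|D|=1-a_d(s)$. By (25) and (7), $\frac12\mathbb E\int D\operatorname{sgn}(\zeta-\zeta')\to1-a_*(s)$. Therefore

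$$\mathbb E\int\mathbf 1\{\text{inversion}\}\,d\omega\to a_*(s)-a(s).\tag{26}$$

Set $p:=P_{\tau_0}\chi$ and $z:=\sqrt{\tau_0}\,\Phi^{-1}(p)+\tau_0/2$. The sets

$$E_\omega:=\{y:\omega+y\in A\},\qquad H_\omega:=\{y:z(\omega)+N(\omega)\cdot y-\tau_0/2>0\}$$

both have $\gamma_{\tau_0}$-measure $p(\omega)$. Put

$$\beta(\omega):=\gamma_{\tau_0}(E_\omega\setminus H_\omega)=\gamma_{\tau_0}(H_\omega\setminus E_\omega)\le p(\omega).$$

Take $Y,Y'$ independent with law $\gamma_{\tau_0}$. If $Y\in E_\omega\setminus H_\omega$ and $Y'\in H_\omega\setminus E_\omega$, there is an inversion. So (26) gives $\mathbb E\int\beta^2\to0$. Since $|\{p>\eta\}|\le1/\eta$,

$$\mathbb E\int\beta\le\int_{\{p\le\eta\}}p+\eta^{-1/2}\Big(\mathbb E\int\beta^2\Big)^{1/2}.$$

By (19) we conclude that

$$\mathbb E\int\beta\to0.\tag{27}$$

Finally, let $0<s\le2\tau_0$. Choose correlated $Y,Y'$, each with law $\gamma_{\tau_0}$, such that $Y-Y'\sim\gamma_s$. An inversion requires one of them to lie in $E_\omega\triangle H_\omega$. The left side of (26) is thus at most $4\mathbb E\int\beta$, which tends to zero. Hence $a=a_*$ on $(0,2\tau_0]$, and everywhere by analyticity. □

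## A.4. Proof of Theorem 3

Theorem 1 shows that (ii) implies (i).

Assume (i). Every subsequential limit of $a_d$ is analytic and agrees with $a_*$ on an interval. Hence $a_d\to a_*$ on $(0,\infty)$, and (18) holds. The equality case of Appendix A.3 applies with $\tau_0=1$, and we keep its notation. Thus

$$z=\tfrac12+\Phi^{-1}(P_1\chi),$$

(25) and (27) hold, and the limit in (26) is zero for every admissible pair of jumps. Each slice $\{x:\pi(x)>u\}$ has finite measure. So $z(\cdot,u)$ is smooth if the slice has positive measure, and is identically $-\infty$ otherwise. Write $\zeta_s:=N(\omega)\cdot Y_s-s/2$.

*Step 1: the distribution of $z$.* Let $V_d(t):=|\{z>t\}|$. By (25) and (27), for every bounded interval $\mathcal J$,

$$\mathbb E\big[V_d(-\zeta_1);\ \zeta_1\in\mathcal J\big]\to\mathbb E\big[e^{\zeta_1};\ \zeta_1\in\mathcal J\big].$$

Since $V_d$ is monotone, short intervals on either side of $-t$ give

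$$|\{z>t\}|\to e^{-t}\qquad\text{for every }t\in\mathbb R.\tag{28}$$

*Step 2: one function $z$ serves for all scalings.* We claim that, for all $s\ge0$ and $M>0$,

$$\mathbb E\int_{\{|z|\le M\}}\big|\chi(\omega+Y_s)-\mathbf 1\{z+\zeta_s>0\}\big|\,d\omega\to0.\tag{29}$$

Pair $Y_s$ with an independent $Y'\sim\gamma_1$, and fix $\eta>0$. On $\{|z|\le M\}$, each of the events $\{-\eta<z+\zeta'<0\}$ and $\{0<z+\zeta'<\eta\}$ has conditional probability at least some $c(M,\eta)>0$, given $(\omega,B,Y_s)$.

Suppose that $\omega+Y_s\in A$ and $z+\zeta_s<-\eta$. On the first event, either $Y'\in E_\omega\setminus H_\omega$ or there is an inversion. Similarly, suppose that $\omega+Y_s\notin A$ and $z+\zeta_s>\eta$. On the second event, either $Y'\in H_\omega\setminus E_\omega$ or there is an inversion.

By (26) and (27), the part of (29) where $|z+\zeta_s|>\eta$ therefore tends to zero. By (28), the remaining part has limit superior at most $2\eta e^M$. This proves (29).

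By (28),

$$\mathbb E\int_{\{|z|\le M\}}\mathbf 1\{z+\zeta_s>0\}\,d\omega\to\int_{-M}^Me^{-t}\,\mathbb P(t+\zeta_s>0)\,dt.$$

The right side increases to $\mathbb Ee^{\zeta_s}=1$ as $M\to\infty$. Since $\chi$ has integral one, (29) yields

$$\lim_{M\to\infty}\limsup_{d\to\infty}\mathbb E\int_{\{|z|>M\}}\chi(\omega+Y_s)\,d\omega=0.\tag{30}$$

*Step 3: (i) implies (iii).* Equations (28)–(30), with $s=0$, give (13).

For $Y\sim\gamma_1$ we have

$$\nabla P_1\chi(\omega)=\mathbb E_Y[Y\mathbf 1_{E_\omega}(Y)],\qquad\mathbb E_Y[Y\mathbf 1_{H_\omega}(Y)]=\phi(z-\tfrac12)N.$$

Applying the Cauchy–Schwarz inequality in each direction shows that these vectors differ by at most $\sqrt{2\beta}$. Since $P_1\chi=\Phi(z-\frac12)$, it follows that

$$|\nabla z-N|\le\frac{\sqrt{2\beta}}{\phi(z-\frac12)}.$$

By (27) and (28), $|\nabla z|^2-1\to0$ in $L^1(\{|z|\le M\})$.

Next, averaging (29) over the jump gives, for each $s>0$,

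$$P_s\chi-\Phi\Big(\frac{z-s/2}{\sqrt s}\Big)\to0\qquad\text{in }L^1(\{|z|\le M\}).$$

By the spectral theorem,

$$\big\|t^{-1}(P_{1+t}\chi-P_1\chi)-\tfrac12\Delta P_1\chi\big\|_2\le t$$

for every $d$ and $t>0$. We may therefore differentiate at $s=1$, by letting $d\to\infty$ and then $t\downarrow0$. This gives

$$\Delta P_1\chi+(z+\tfrac12)\phi(z-\tfrac12)\to0\qquad\text{in }L^1(\{|z|\le M\}).$$

On the other hand,

$$\Delta P_1\chi=\phi(z-\tfrac12)\big(\Delta z-(z-\tfrac12)|\nabla z|^2\big).$$

Hence $\Delta z+1\to0$ in the same sense, which proves (14).

*Step 4: (i) implies (ii).* The normal $N$ still depends on the level and on $B$. We remove both dependencies.

Fix $C\ge1$. Let $U$ and $U'$ be independent and uniform on $(0,C)$ and $(0,1)$, respectively. Put

$$\omega:=(X,U\pi(X)),\qquad\omega':=(X,U'\pi(X)).$$

Both have densities at most one on $\Omega$. Form $N,H,\beta$ at $\omega$ and $N',H',\beta'$ at $\omega'$, using independent copies of $B$.

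The sets $E_\omega$ and $E_{\omega'}$ are nested, so

$$\gamma_1(H\setminus H')\wedge\gamma_1(H'\setminus H)\le\beta+\beta'\xrightarrow{p}0.$$

For finite offsets, the left side is a continuous function of $(z(\omega),z(\omega'),N\cdot N')$. This function does not depend on $d$, and it is positive whenever $N\cdot N'<1$. Moreover, $z(\omega')$ is tight by (13). By compactness,

$$|N-N'|\,\mathbf 1\{|z(\omega)|\le M\}\xrightarrow{p}0\qquad\text{for every }M.\tag{31}$$

Let $\bar v(x):=\mathbb E[N'\mid X=x]$. When $C=1$, the vectors $N,N'$ are conditionally independent and identically distributed given $X$. Thus (31) gives $\mathbb E|\bar v(X)|^2=\mathbb E[N\cdot N']\to1$. Put $v:=\bar v/|\bar v|$, taking any unit vector where $\bar v=0$. Then

$$\mathbb E|N'-v(X)|^2=2-2\mathbb E|\bar v(X)|\to0.$$

So, for every $C$, (31) also holds with $v(X)$ in place of $N'$.

Define $\hat z:=z\vee0$ on $A$ and $\hat z:=z\wedge0$ off $A$. This function is non-increasing in the level. By (13), it differs from $z$ on a set of vanishing measure. For $s>0$ we obtain

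$$\mathbb E\big|\chi(\omega+Y_s)-\mathbf 1\{\hat z(\omega)+v(X)\cdot Y_s-s/2>0\}\big|\to0.\tag{32}$$

Indeed, on $\{|z|\le M\}$ this follows from (29), (31) and the bounded density of $v(X)\cdot Y_s$. The set $\{z>M\}$ has small measure by (28). On $\{z<-M\}$, the first term has small mean by (30), and the second has mean at most $\mathbb P(\zeta_s>M)+o(1)$. Now let $M\to\infty$.

For $\pi(x)>0$, put $h_x(0):=1$ and

$$h_x(t):=\int_0^\infty\mathbf 1\{\hat z(x,u\pi(x))+t>0\}\,du\qquad(t\ne0).$$

The signs of $\hat z$ on and off $A$ give $h_x(t)\le1$ for $t<0$ and $h_x(t)\ge1$ for $t>0$. So $h_x$ is non-decreasing. Since $\hat z$ is non-increasing in the level, averaging (32) over $U$ gives (16) with $W_d=1$. By the equivalence of (10) and (16), the targets are locally spherical with radius 1, for

$$c(x):=x+d\,v(x),\qquad f_x(r):=h_x\Big(\frac{d^2-r^2}{2d}\Big).$$

Condition (11) holds because $a_d\to a_*$. This proves (ii).

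*Step 5: (iii) implies (i).* Now let $z$ be any function as in (iii). Fix $s>0$, let $\omega$ be uniform on $A$, and let $\omega_t:=\omega+\mathcal B_t$, where $\mathcal B$ is an independent standard Brownian motion in $\mathbb R^d$. The density of $\omega_t$ is $P_t\chi\le1$. By (13), $z(\omega)$ is tight and is positive with probability tending to one.

Let $n:=\nabla z/|\nabla z|$, taking a fixed unit vector where this is undefined. By Lévy's characterisation,

$$G_t:=\int_0^tn(\omega_r)\cdot d\mathcal B_r$$

is a one-dimensional Brownian motion independent of $\omega$. Let $\vartheta$ be the first time at which $|z(\omega_t)|\ge M$. On $\{|z(\omega)|<M\}$, Itô's formula gives, for $t\le\vartheta$,

$$z(\omega_t)-z(\omega)-G_t+\frac t2=\int_0^t\big(|\nabla z(\omega_r)|-1\big)\,dG_r+\frac12\int_0^t\big(\Delta z(\omega_r)+1\big)\,dr.\tag{33}$$

Note that $(|\nabla z|-1)^2\le\big||\nabla z|^2-1\big|$. Up to time $s\wedge\vartheta$, the expected quadratic variation of the first integral and the expected total variation of the second are therefore each at most $s$ times the integral in (14). By Doob's inequality, (33) tends to zero in probability, uniformly on $[0,s\wedge\vartheta]$.

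Tightness of $z(\omega)$ then gives $\lim_{M\to\infty}\limsup_d\mathbb P(\vartheta\le s)=0$. Consequently

$$z(\omega_s)=z(\omega)+G_s-s/2+o_p(1).$$

Also, $\chi(\omega_s)$ differs from $\mathbf 1\{z(\omega_s)>0\}$ with probability at most $|A\triangle\{z>0\}|$, which tends to zero. Lemma 3, with $w_d\equiv1$, applies along every subsequence on which $z(\omega)$ converges in distribution. Hence $a_d(s)\to a_*(s)$. □

## A.5. Proof of Corollary 2

Let $Y^1,\dots,Y^n$ be the proposed jumps. Every point proposed by either chain has the form $X+\sum_{j\in S}Y^j$ for some $S\subset\{1,\dots,n\}$. For the two targets, let $r_S$ and $\tilde r_S$ be the ratios of the value at that point to the value at $X$. Each sum is an isotropic Gaussian jump, so (10) gives

$$\max_S|r_S-\tilde r_S|\xrightarrow{p}0.$$

Also $\mathbb E[\max_Sr_S]\le2^n$.

Let $X_j$ be the first chain. The ratio $\pi(X_j)/\pi(X)$ is tight. By reversibility it has the same law as its reciprocal, so it is also bounded away from zero in probability. Thus, on the event that the chains agree up to time $j$, their acceptance probabilities at the next step differ by $o_p(1)$. They use the same uniform variable, so they make the same decision with probability tending to one. The result follows by induction on $j$. □
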